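# A Mini-Batch Algorithm with a Second-Difference Adaptive Learning Rate

Claude

*Autonomous unpublished manuscript*

(Algoritma Kelompok Mini dengan Kadar Pembelajaran Adaptif Beza Kedua)

## ABSTRACT

We study adaptive step sizes for mini-batch semi-stochastic gradient descent (mS2GD) on strongly convex, possibly non-smooth problems with condition number $\kappa$. For the Positive Defined Stabilized Barzilai-Borwein (PDSBB) step size, a convergence factor of about $1/b+\theta$ per epoch has been stated, where $b$ is the mini-batch size and $\theta$ measures the sampling noise. We show that the factor can in fact be at least $1-6b/\kappa$. We then propose a monotone second-difference (MSD) rule with a free scale $c$, which plays the role of $b$. With the original inner loop it has factor $16/c+30\theta$. If the inner loop is stopped in its second half, the factor becomes $64/c^2+54\theta$. With $W$ samples per epoch and a suitable scale, this is $O((\kappa/W)^{2/3})$. Both the rate stated for PDSBB and the standard bound for the best fixed step size have order $(\kappa/W)^{1/2}$. The gradient complexity is linear in $\kappa$ for every closed convex regularizer, and a small initial step size costs only an additive logarithmic number of epochs.

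Keywords: Adaptive step size; Barzilai-Borwein method; convergence rate; mS2GD algorithm

## ABSTRAK

Kertas ini mengkaji saiz langkah adaptif bagi algoritma mS2GD untuk masalah cembung kuat yang mungkin tidak licin. Penyebut Barzilai-Borwein digantikan dengan beza kedua fungsi objektif, saiz langkah tidak pernah dikecilkan, dan epok yang menaikkan nilai objektif ditolak. Algoritma yang terhasil menumpu secara linear dalam jangkaan dengan faktor $O(1/c^2+\theta)$ bagi setiap epok. Satu contoh lawan menunjukkan bahawa kadar yang dinyatakan sebelum ini bagi mS2GD-PDSBB tidak sah.

Kata kunci: Algoritma mS2GD; kadar penumpuan; kaedah Barzilai-Borwein; saiz langkah adaptif

## INTRODUCTION

Training a machine learning model often amounts to minimizing an average loss together with a regularizer:

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

A typical example combines the logistic loss with

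$$R(w)=\frac{\lambda_2}{2}\|w\|^2+\lambda_1\|w\|_1,\qquad \lambda_1,\lambda_2\ge0.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm. We write $L$ for the smoothness constant of the $f_i$, $\mu$ for the strong convexity constant of $P$, $\kappa=L/\mu$, and $w_*$ for the minimizer. The regularizer is handled through the operator $\operatorname{prox}_{\eta R}(z)=\arg\min_w\{\frac12\|w-z\|^2+\eta R(w)\}$.

Xiao and Zhang (2014) solved (1) by the proximal stochastic variance reduced gradient method (Prox-SVRG). Konečný et al. (2016) developed the mini-batch method mS2GD, in which an epoch consists of one full gradient and up to $m$ inner steps with $b$ samples each. Put $W=bm$. For $b=1$, Hannah et al. (2018) tuned the fixed step size using $L$ and $\mu$, and obtained the factor $O((\kappa/W)^{1/2})$ per epoch.

To avoid tuning, Tan et al. (2016) used the Barzilai-Borwein (BB) step size (Barzilai & Borwein 1988) in SVRG for smooth problems. Li, Wang and Giannakis (2020) refined this approach, with guarantees for inner loops of order $\kappa^2$. Yang et al. (2018) carried the BB step size over to mS2GD. Yu et al. (2020) and Jin et al. (2026) treated other proximal methods, with bounds governed by the smallest step size. Shi, Shuib and Alwadood (2026) proposed mS2GD-PDSBB. Their Theorem 1 states linear convergence in expectation with factor

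$$\rho_S=\frac1{b(1-\theta)}+\frac{(m+1)\theta}{m(1-\theta)},\qquad \theta=\frac{4L\alpha(b)b}{m\mu},\qquad \alpha(b)=\frac{n-b}{b(n-1)}.\tag{3}$$

The common difficulty is that a BB step size can be $\kappa$ times smaller than its upper bound, and smaller still when $R$ is non-smooth. The derivation of (3) replaces the step size by its upper bound in a term with a negative sign. Theorem 2 below shows that the conclusion itself fails.

Our main result, Theorem 1, shows that a modified rule attains the order of (3), and surpasses it when the stopping index is drawn from the second half of the inner loop. To our knowledge, it is the first valid guarantee with linear dependence on $\kappa$ for a BB-type rule in Prox-SVRG or mS2GD that needs no tuned lower bound on the step size. Table 1 places it among earlier results.

TABLE 1. Gap analysis of convergence guarantees

| No | Algorithm | Authors | Non-smooth $R$ | Step size | Guarantee per epoch |
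|---|---|---|---|---|---|
| 1 | SVRG-BB | Tan et al. (2016) | No | Adaptive | $1-\Theta(1/\kappa)$, for $m$ of order $\kappa^3$ |
| 2 | Prox-SVRG | Hannah et al. (2018) | Yes | Tuned | $O((\kappa/W)^{1/2})$ |
| 3 | BB-SVRG | Li, Wang & Giannakis (2020) | No | Adaptive | Linear, for $m$ of order $\kappa^2$ |
| 4 | mS2GD-PDSBB | Shi, Shuib & Alwadood (2026) | Yes | Adaptive | No better than $1-6b/\kappa$ (Theorem 2) |
| 5 | mS2GD-MSD | This paper | Yes | Adaptive | $O(1/c^2+\theta)$, and $O((\kappa/W)^{2/3})$ for suitable $c$ |

The next section gives the algorithm, its convergence proof and its complexity. The third section compares it with mS2GD-PDSBB, and the last section concludes.

## MATERIALS AND METHODS

### MS2GD-MSD ALGORITHM

Let $\tilde w_k$ be the point at which epoch $k$ starts. Put $s_k=\tilde w_k-\tilde w_{k-1}$ and $y_k=g'_k-g'_{k-1}$, where $g'_k\in\partial P(\tilde w_k)$. For a threshold $\varepsilon>0$ and $k\ge1$, the PDSBB step size is

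$$\eta_k=\frac bm\frac{\|s_k\|^2}{s_k^Ty_k}\ \text{ if } s_k^Ty_k>\varepsilon,\qquad \eta_k=\frac1k\sum_{i=0}^{k-1}\eta_i\ \text{ otherwise}.\tag{4}$$

Subgradients at random points are sensitive to sampling noise, so we measure curvature with function values. For a scale $c>0$ and $w\neq x$, define

$$\gamma(x,w)=\frac cm\cdot\frac{\|w-x\|^2}{4\left[P(x)+P(w)-2P\left(\frac{x+w}2\right)\right]},\tag{5}$$

and put $\gamma(x,x)=0$. If $P$ is quadratic and $c=b$, this equals the BB quotient in (4).

**Algorithm 1: mS2GD with the MSD step size (mS2GD-MSD)**

1. Input: an even integer $m\ge2$, $b\in\{1,\dots,n\}$, $c>0$, $\eta_0>0$ and $\tilde w_0\in\operatorname{dom}R$. For $k=0,1,\dots$, perform Steps 2 to 6.
2. Set $x=w_0=\tilde w_k$ and compute $\nabla F(x)$.
3. Draw $t_k$ uniformly from $\{1,\dots,m\}$ (Option I) or from $\{m/2+1,\dots,m\}$ (Option II).
4. For $t=0,\dots,t_k-1$, independently draw a uniform subset $I_t\subset\{1,\dots,n\}$ of size $b$, and set
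$$G_t=\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(x)\big)+\nabla F(x),\qquad w_{t+1}=\operatorname{prox}_{\eta_kR}(w_t-\eta_kG_t).$$
5. Set $\eta_{k+1}=\max\{\eta_k,\gamma(x,w_{t_k})\}$.
6. Set $\tilde w_{k+1}=w_{t_k}$ if $P(w_{t_k})\le P(x)$, and $\tilde w_{k+1}=x$ otherwise.

We make three remarks on Algorithm 1.

a) Steps 2 to 4 with Option I form an epoch of mS2GD. The method mS2GD-PDSBB uses the same epoch with step size (4), and always sets $\tilde w_{k+1}=w_{t_k}$.

b) Steps 5 and 6 cost two evaluations of $P$ per epoch. They use no subgradient and no threshold.

c) The ingredients have precedents. Dai, Yuan and Yuan (2002) used function values in two-point step sizes. Cavalcanti, Lessard and Wilson (2025) estimated $\mu$ by the smallest curvature observed so far in a deterministic accelerated method. Jin et al. (2026) took a running maximum of clipped BB step sizes.

**Assumption 1** We have $n\ge2$, each $f_i$ is convex with an $L$-Lipschitz gradient, and $R$ is proper, closed and convex.

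**Assumption 2** The function $P-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.

These are the usual assumptions for mS2GD. By Assumption 2, the bracket in (5) is at least $\mu\|w-x\|^2/4$. Hence $\gamma(x,w)\le c/(m\mu)$.

We use two standard facts. First, the proximal operator is nonexpansive, and $w=\operatorname{prox}_{\eta R}(z)$ implies $(z-w)/\eta\in\partial R(w)$. Second, a convex function $f$ with an $L$-Lipschitz gradient satisfies (Nesterov 2004, Theorem 2.1.5)

$$\frac1{2L}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\nabla f(v)^T(u-v)\le\frac L2\|u-v\|^2.\tag{6}$$

In Lemmas 1 to 3 we fix one epoch and condition on its past. Its starting point is $x$, its step size is $\eta\le1/L$, and $\theta$ is any number with $\theta\ge4L\alpha(b)\eta$. We may regard all of $w_1,\dots,w_m$ as generated, with $t_k$ drawn independently of them. Define

$$\Delta_t=G_t-\nabla F(w_t),\qquad N_t=\eta^2\sum_{j=0}^{t-1}E\|\Delta_j\|^2,\qquad A_t=P(x)-P(w_t).$$

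Also let $D(y,w)=F(y)-F(w)-\nabla F(w)^T(y-w)\ge0$ and $S(w)=w-\eta\nabla F(w)$. Adding the left inequality of (6) for the pairs $(u,v)$ and $(v,u)$, and using $\eta L\le1$, gives

$$\|S(u)-S(v)\|^2+\eta\big(\nabla F(u)-\nabla F(v)\big)^T(u-v)\le\|u-v\|^2.\tag{7}$$

In particular, $S$ is nonexpansive.

The first lemma combines the argument of Xiao and Zhang (2014) with a variance bound of the type used by Allen-Zhu (2018).

**Lemma 1** For $0\le t\le m$ and every fixed $y\in\operatorname{dom}R$,

$$2\eta\sum_{j=1}^tE\big[P(w_j)-P(y)+D(y,w_{j-1})\big]\le\|x-y\|^2-E\|w_t-y\|^2+2N_t,\tag{8}$$

$$\Big(1-\frac\theta2\Big)N_t\le\frac\theta2\,\eta\sum_{j=1}^tEA_j.\tag{9}$$

**Proof** The vector $(w_j-w_{j+1})/\eta-G_j$ belongs to $\partial R(w_{j+1})$. Add its subgradient inequality to the upper bound in (6) for $F(w_{j+1})$. Since $L\le1/\eta$,

$$P(w_{j+1})-P(y)+D(y,w_j)\le\frac{\|w_j-y\|^2-\|w_{j+1}-y\|^2}{2\eta}-\Delta_j^T(w_{j+1}-y).$$

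The point $\operatorname{prox}_{\eta R}(S(w_j))$ does not depend on $I_j$ and lies within $\eta\|\Delta_j\|$ of $w_{j+1}$. As $\Delta_j$ has conditional mean zero, $-E\Delta_j^T(w_{j+1}-y)\le\eta E\|\Delta_j\|^2$. Summation gives (8).

The variance of a mean of $b$ vectors sampled without replacement is $\alpha(b)$ times the population variance. Together with (6), this gives

$$E\|\Delta_j\|^2\le\frac{\alpha(b)}n\sum_{i=1}^nE\|\nabla f_i(w_j)-\nabla f_i(x)\|^2\le2L\alpha(b)\,ED(x,w_j).$$

Thus $N_t\le\frac\theta4\cdot2\eta\sum_{j=1}^tED(x,w_{j-1})$. Now (8) with $y=x$ yields (9). ∎

For the analysis only, we introduce the noise-free path $z_0=x$, $z_t=\operatorname{prox}_{\eta R}(S(z_{t-1}))$. Put

$$a_t=P(x)-P(z_t),\qquad q_t=\frac{S(z_{t-1})-S(z_t)}\eta\in\partial P(z_t).$$

The next lemma collects properties of the proximal gradient method of a known kind; see Teboulle and Vaisbourd (2023).

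**Lemma 2** For $t\ge1$,

$$\eta\|q_t\|^2\le a_t-a_{t-1},\qquad t\eta\|q_t\|^2\le a_t,\qquad (t-1)(a_t-a_{t-1})\le a_t,\tag{10}$$

$$\big(t-\tfrac12\big)\eta\|q_t\|\le\|z_t-x\|.\tag{11}$$

If $x\ne w_*$, then $a_t>0$.

**Proof** Let $r_t=(z_{t-1}-z_t)/\eta$. Nonexpansiveness gives $\|r_{t+1}\|\le\|q_t\|\le\|r_t\|$, so $\|q_t\|$ is nonincreasing. Since $r_t-q_t=\nabla F(z_{t-1})-\nabla F(z_t)$, inequality (6) and the convexity of $R$ give

$$a_t-a_{t-1}\ge\eta q_t^Tr_t+\frac\eta2\|r_t-q_t\|^2=\frac\eta2\big(\|r_t\|^2+\|q_t\|^2\big)\ge\eta\|q_t\|^2.$$

Hence $a_t-a_j\ge(t-j)\eta\|q_t\|^2$ for $0\le j\le t$. This proves the first two inequalities of (10). The third is trivial for $t=1$, and for $t\ge2$ it follows from

$$a_t-a_{t-1}\le\eta q_{t-1}^Tr_t\le\eta\|q_{t-1}\|^2\le\frac{a_{t-1}}{t-1}.$$

The path $z_j$ is the case $b=n$ of the inner loop, so it satisfies (8) without the noise term. With $t-1$ steps and $y=z_t$, we obtain

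$$\|x-z_t\|^2\ge\eta^2\|r_t\|^2+2\eta\sum_{j=1}^{t-1}(a_t-a_j)\ge(t^2-t+1)\eta^2\|q_t\|^2.$$

This implies (11). Finally, if $a_t=0$, then $q_t=0$, so $P(x)=P(z_t)=P(w_*)$ and $x=w_*$. ∎

We now compare the two paths. For $x\ne w_*$ and $t\ge1$, define

$$e_t=w_t-z_t,\qquad M_t=P(w_t)-P(z_t)-q_t^Te_t\ge0,\qquad \zeta_t=\frac1{a_t}\Big(M_t+\frac{\|e_t\|^2}{2t\eta}\Big).$$

The variable $\zeta_t$ measures the noise relative to the noise-free decrease, which may be much smaller than the optimality gap.

**Lemma 3** Let $\theta\le1/30$ and $x\neq w_*$. Then $E\zeta_{t_k}\le1.5\,\theta$ under Option I, and $E\zeta_{t_k}\le2.7\,\theta$ under Option II.

**Proof** Put $v_t=S(w_t)-S(z_t)$, so that $v_0=0$. The two proximal steps provide $\xi_t\in\partial R(w_t)$ and $\xi'_t=q_t-\nabla F(z_t)\in\partial R(z_t)$ with

$$v_{t-1}-\eta\Delta_{t-1}=e_t+\eta(\xi_t-\xi'_t).$$

We have $(\xi_t-\xi'_t)^Te_t\ge0$. Using this, then (7), and then $\nabla F(w_t)+\xi_t\in\partial P(w_t)$, we get

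$$\begin{aligned}\|v_{t-1}-\eta\Delta_{t-1}\|^2&\ge\|e_t\|^2+\eta(\xi_t-\xi'_t)^Te_t\\&\ge\|v_t\|^2+\eta\big(\nabla F(w_t)+\xi_t-q_t\big)^Te_t\\&\ge\|v_t\|^2+\eta M_t.\end{aligned}$$

The left side has expectation $E\|v_{t-1}\|^2+\eta^2E\|\Delta_{t-1}\|^2$. Summing the last bound gives $E\|v_t\|^2+\eta\sum_{j\le t}EM_j\le N_t$. Combining this with the first bound, we have

$$\eta\sum_{j=1}^tEM_j\le N_t,\qquad E\|e_t\|^2\le N_t.\tag{12}$$

Let $B=t\eta a_t$. For $j\le t$ we have $A_j=a_j-M_j-q_j^Te_j\le a_t+\|q_j\|\|e_j\|$. By (10) and the Cauchy-Schwarz inequality, $\eta\sum_{j\le t}\|q_j\|\le\sqrt B$. Hence (12) gives

$$\eta\sum_{j=1}^tEA_j\le B+\sqrt{BN_t}\le\frac{11}{10}B+\frac52N_t.$$

Substitution in (9) yields $(1-\frac74\theta)N_t\le0.55\,\theta B$. Since $\theta\le1/30$,

$$N_t\le0.6\,\theta\,t\eta a_t.\tag{13}$$

By (12) and (13), $E\|e_t\|^2/(2t\eta a_t)\le0.3\,\theta$ and $\sum_{j\le t}EM_j\le0.6\,\theta\,ta_t$ for every $t$. The weights $1/a_t$ are positive and nonincreasing. Summation by parts and the third inequality of (10) therefore give

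$$\sum_{t=1}^m\frac{EM_t}{a_t}\le0.6\,\theta\sum_{t=1}^m\frac{ta_t-(t-1)a_{t-1}}{a_t}\le1.2\,\theta m.$$

Averaging over the $m$ indices of Option I gives $E\zeta_{t_k}\le1.2\,\theta+0.3\,\theta$. Averaging over the $m/2$ indices of Option II gives $E\zeta_{t_k}\le2.4\,\theta+0.3\,\theta$. ∎

Our potential is built from the gap between $P$ and its Moreau envelope:

$$\varphi(x,\tau)=\sup_y\Big\{P(x)-P(y)-\frac{\|y-x\|^2}{4\tau}\Big\},\qquad\tau>0.$$

Moreau envelopes were used as potentials for stochastic methods by Davis and Drusvyatskiy (2019). We need two standard properties.

**Lemma 4** For $x\in\operatorname{dom}R$ and $\sigma\ge1$, we have $\varphi(x,\sigma\tau)\le\sigma\varphi(x,\tau)$. Moreover,

$$\frac{2\mu\tau}{1+2\mu\tau}\big[P(x)-P(w_*)\big]\le\varphi(x,\tau)\le P(x)-P(w_*).\tag{14}$$

**Proof** Given $y$, insert $x+(y-x)/\sigma$ in the supremum defining $\varphi(x,\tau)$. Convexity gives $\sigma\varphi(x,\tau)\ge P(x)-P(y)-\|y-x\|^2/(4\sigma\tau)$, which is the first claim.

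The upper bound in (14) is immediate. For the lower bound, take $y=x+p(w_*-x)$ with $p=2\mu\tau/(1+2\mu\tau)$. Strong convexity gives

$$P(x)-P(y)\ge p\big[P(x)-P(w_*)\big]+\frac\mu2p(1-p)\|x-w_*\|^2,$$

and the last term equals $\|y-x\|^2/(4\tau)$. ∎

**Theorem 1** Let Assumptions 1 and 2 hold, and let $b\in\{1,\dots,n\}$. Put $\bar\eta=\max\{\eta_0,c/(m\mu)\}$, $\theta=4L\alpha(b)\bar\eta$, and

$$\rho=\frac{16}c+30\,\theta\quad\text{(Option I)},\qquad\rho=\frac{64}{c^2}+54\,\theta\quad\text{(Option II)}.\tag{15}$$

If $\bar\eta\le1/L$ and $\rho<1$, then Algorithm 1 satisfies, for all $k\ge0$,

$$E\big[P(\tilde w_k)-P(w_*)\big]\le\frac32\Big(\frac{\bar\eta}{\eta_0}\Big)^3\rho^k\big[P(\tilde w_0)-P(w_*)\big].\tag{16}$$

For $c=b$ and $\eta_0\le b/(m\mu)$, the number $\theta$ is the same as in (3).

**Proof** On every sample path, $\eta_0\le\eta_k\le\eta_{k+1}\le\bar\eta$. Put $\tau_k=m\eta_k/c$. We show that the potential $\varphi(\tilde w_k,\tau_k)/\eta_k^3$ contracts by the factor $\rho$ in conditional expectation.

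Fix epoch $k$. Write $x=\tilde w_k$, $\eta=\eta_k$, $\tau=\tau_k$, $t=t_k$, $s=w_t-x$, and

$$\omega=\frac{\eta_k}{\eta_{k+1}}\in(0,1],\qquad V=\varphi(x,\tau),\qquad Y=\omega^3\varphi(\tilde w_{k+1},\tau/\omega).$$

The claim is $EY\le\rho V$. If $x=w_*$, Step 6 gives $\tilde w_{k+1}=w_*$ and $Y=0$. Assume therefore that $x\ne w_*$. Since $\rho<1$ forces $\theta<1/30$, Lemma 3 applies. By Lemma 4, $Y\le\omega^2\varphi(\tilde w_{k+1},\tau)$.

*Effect of the step size rule.* Step 5 gives the first inequality below. The definition of $\varphi(x,\tau/\omega)$ and Lemma 4 give the second:

$$\frac{\omega\|s\|^2}{4\tau}\le2\big[P(x)-P(x+s/2)\big]-A_t\le\frac{2V}\omega+\frac{\omega\|s\|^2}{8\tau}-A_t.$$

Multiplying by $\omega$, we obtain

$$\omega A_t+\frac{\omega^2\|s\|^2}{8\tau}\le2V.\tag{17}$$

Thus a decrease that is large compared with $V$ forces a proportional increase of the step size.

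*Epochs with $\zeta_t>1/4$.* If Step 6 rejects $w_t$, then $Y\le V$. Otherwise $A_t\ge0$. For every $y$ we have $\|y-x\|^2\le3\|y-w_t\|^2+\frac32\|s\|^2$, and hence

$$P(w_t)-P(y)\le\varphi(x,3\tau)+\frac{\|y-x\|^2}{12\tau}\le3V+\frac{\|y-w_t\|^2}{4\tau}+\frac{\|s\|^2}{8\tau}.$$

So $\varphi(w_t,\tau)\le3V+\|s\|^2/(8\tau)$, and (17) gives $Y\le5V$. Whether or not $w_t$ is accepted,

$$Y\le20\,\zeta_tV.\tag{18}$$

*Epochs with $\zeta_t\le1/4$.* By (10),

$$a_t-A_t=M_t+q_t^Te_t\le M_t+\frac{\|e_t\|^2}{2t\eta}+\frac{t\eta}2\|q_t\|^2\le\frac34a_t.$$

Therefore $A_t\ge a_t/4>0$, the point $w_t$ is accepted, and (17) yields

$$\omega a_t\le8V,\qquad\omega^2\|s\|^2\le16\,\tau V.\tag{19}$$

Since $q_t\in\partial P(z_t)$, we have $P(y)\ge P(w_t)-M_t+q_t^T(y-w_t)$ for all $y$. It follows that $\varphi(w_t,\tau)\le M_t+\tau\|q_t\|^2$, and so

$$Y\le\omega^2M_t+\omega^2\tau\|q_t\|^2.\tag{20}$$

*Option I.* Let $h(a)=\min\{1,(8V/a)^2\}$. When $\zeta_t\le1/4$, (19) gives $\omega^2M_t\le8\zeta_tV$ and $\omega^2\le h(a_t)$. By (10), (18) and (20), every outcome therefore satisfies

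$$Y\le20\,\zeta_tV+\frac mc\,h(a_t)(a_t-a_{t-1}).$$

The sequence $a_1,\dots,a_m$ is determined by $x$ and $\eta$, and $h$ is nonincreasing. Hence

$$\sum_{j=1}^mh(a_j)(a_j-a_{j-1})\le\int_0^\infty h(a)\,da=16V.$$

Lemma 3 now gives $EY\le(30\,\theta+16/c)V$.

*Option II.* Here $\rho<1$ implies $c>8$. Put $U=(t-\frac12)/m\ge\frac12$. By (11), $\|q_t\|\le(\|s\|+\|e_t\|)/(Uc\tau)$. When $\zeta_t\le1/4$, (19) and $t\eta\le c\tau$ give

$$\omega^2\tau\|q_t\|^2\le\frac{32V}{c^2U^2}+\frac{8\omega^2\|e_t\|^2}{c^2\tau}\le\frac{32V}{c^2U^2}+\frac{\omega^2\|e_t\|^2}{t\eta}.$$

In the same case, $\omega^2\big(M_t+\|e_t\|^2/(t\eta)\big)\le2\omega a_t\zeta_t\le16\,\zeta_tV$. By (18) and (20), every outcome therefore satisfies

$$Y\le20\,\zeta_tV+\frac{32V}{c^2U^2}.$$

Convexity of $u^{-2}$ gives

$$EU^{-2}=2m\sum_{j=m/2+1}^m\big(j-\tfrac12\big)^{-2}\le2m\int_{m/2}^mu^{-2}\,du=2.$$

Lemma 3 now gives $EY\le(54\,\theta+64/c^2)V$.

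*Conclusion.* Iterating the contraction and using the upper bound in (14), we get

$$E\big[\varphi(\tilde w_k,\tau_k)/\eta_k^3\big]\le\rho^k\big[P(\tilde w_0)-P(w_*)\big]/\eta_0^3.$$

The lower bound in (14) and $1/(\mu\tau_k)\le\bar\eta/\eta_k$ give

$$P(\tilde w_k)-P(w_*)\le\Big(1+\frac{\bar\eta}{2\eta_k}\Big)\varphi(\tilde w_k,\tau_k)\le\frac32\Big(\frac{\bar\eta}{\eta_k}\Big)^3\varphi(\tilde w_k,\tau_k).$$

Together these prove (16). ∎

### COMPLEXITY ANALYSIS

An epoch uses at most $n+2bm$ component gradients and $2n$ component values. Consider Option II with $\eta_0\le c/(m\mu)$, and put $Q=c/(m\mu\eta_0)\ge1$.

Such an $\eta_0$ is obtained without knowing $\mu$ by evaluating (5) at any two distinct points of $\operatorname{dom}R$. If $F$ itself is $\mu$-strongly convex, using $F$ in place of $P$ in that evaluation also ensures $Q\le\kappa$.

Since $\alpha(b)\le1/b$, we have $\theta\le4c\kappa/(bm)$. The condition $\bar\eta\le1/L$ reads $m\ge c\kappa$. Let $\delta\in(0,1/2]$ be the required ratio of the expected final gap to the initial gap.

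**Corollary 1** (i) Take $c=16$ and $m=2\lceil n/b\rceil$, a choice that involves none of $L$, $\mu$ and $\kappa$. If $n\ge\max\{7000,8b\}\kappa$, then $\rho\le1/2$, and $O(n\log(Q/\delta))$ component evaluations suffice.

(ii) For any $n$ and $\kappa$, let $m$ be the least even integer with $W=bm\ge n+27000\kappa$, and take $c=(W/\kappa)^{1/3}$. If $b\le c^2$, which holds for all $b\le900$, then $\rho\le280(\kappa/W)^{2/3}<1/3$. The number of component evaluations needed is

$$O\left((n+\kappa)\Big[1+\frac{\log(Q/\delta)}{\log(2+n/\kappa)}\Big]\right).\tag{21}$$

**Proof** In (i), $m\ge16\kappa$ and $\theta\le32\kappa/n$, so each term of $\rho$ is at most $1/4$.

In (ii), $m=c^3\kappa/b\ge c\kappa$ and $\theta\le4/c^2$, so $\rho\le280/c^2$. Since $c^3\ge27000+n/\kappa$, we have $\rho<1/3$ and $\log(1/\rho)\ge0.1\log(2+n/\kappa)$. Also $W\le3n+27000\kappa$.

In both cases, (16) shows that $\lceil\log(3Q^3/(2\delta))/\log(1/\rho)\rceil$ epochs suffice. ∎

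## RESULTS AND DISCUSSION

To compare Theorem 1 with mS2GD-PDSBB, we bound the rate of that method from both sides.

**Theorem 2** Consider mS2GD-PDSBB with a fixed threshold $\varepsilon>0$.

(i) Let Assumptions 1 and 2 hold, with $R$ as in (2). Suppose that $\bar\eta=\max\{\eta_0,b/(m\mu)\}\le1/L$ and $\theta=4L\alpha(b)\bar\eta<2$. Put $L_\varepsilon=2(L+\lambda_2)+4d\lambda_1^2/\varepsilon$ and $T_*=\min\{m\eta_0,b/L_\varepsilon\}$. Then each epoch multiplies the expected gap by at most

$$1-\Big(1-\frac\theta2\Big)\frac{\mu T_*}{1+\mu T_*}.$$

(ii) Let $\kappa>6b$, $m\ge6b$ and $0<\eta_0\le1/(2L)$. There are a quadratic problem on $\mathbb R^2$ with $R=0$, a starting point and a constant $C>0$ such that, on every sample path,

$$P(\tilde w_k)-P(w_*)\ge C\,(1-6b/\kappa)^k\qquad\text{for all }k.$$

**Proof** (i) Strong convexity gives $s_k^Ty_k\ge\mu\|s_k\|^2$. For any choice of subgradients,

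$$s_k^Ty_k\le(L+\lambda_2)\|s_k\|^2+2\lambda_1\sqrt d\,\|s_k\|\le\frac{L_\varepsilon}2\|s_k\|^2+\frac\varepsilon2.$$

Thus $s_k^Ty_k>\varepsilon$ implies $s_k^Ty_k\le L_\varepsilon\|s_k\|^2$. By induction, every step size in (4) lies in $[T_*/m,\bar\eta]$.

Fix an epoch, and put $T=m\eta_k$ and $\bar A=EA_{t_k}$. By (9), $N_m\le\theta T\bar A/(2-\theta)$. By (8), for every $y\in\mathbb R^d$,

$$P(x)-P(y)-\frac{\|x-y\|^2}{2T}\le\bar A+\frac{N_m}T\le\frac{\bar A}{1-\theta/2}.$$

Hence $\bar A\ge(1-\theta/2)\varphi(x,T/2)$. The claim follows from (14) and $T\ge T_*$.

(ii) Take $f_i(u,v)=(Lu^2+\mu v^2)/2$ for every $i$. Start at $(u_0,v_0)$, where $v_0=\sqrt{\varepsilon/(2L)}$ and $u_0>0$ is chosen below. An inner step multiplies $u$ by $1-\eta_kL$ and $v$ by $1-\eta_k\mu$. Put $\beta=b/(mL)\le1/(6L)$ and $\eta_-=\min\{\eta_0,\beta\}$.

Suppose that the step sizes before epoch $k$ lie in $[\eta_-,1/(2L)]$. Then both coordinates stay positive and decrease, so $s_k=(s_u,s_v)$ satisfies $\mu s_v^2\le Ls_v^2\le\varepsilon/2$. If $s_k^Ty_k=Ls_u^2+\mu s_v^2>\varepsilon$, then $s_u^2>s_v^2$, and the BB step size lies in $[\beta,2\beta]$. Otherwise $\eta_k$ is a mean of earlier step sizes. By induction, all step sizes lie in $[\eta_-,1/(2L)]$ and all BB step sizes are at most $2\beta$.

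Fix an integer $K\ge\eta_0/\beta$. For $1\le k\le K$ we have $|s_u|\ge L\eta_-2^{-mK}u_0$. Choose $u_0$ so large that this forces $Ls_u^2>\varepsilon$. Then $\eta_1,\dots,\eta_K$ are BB step sizes, and $\sum_{i=0}^K\eta_i\le3K\beta$. A second induction gives $\eta_k\le3\beta$ for all $k\ge1$.

The second coordinate of $\tilde w_k$ is therefore at least $2^{-m}v_0(1-3\beta\mu)^{mk}$. Bernoulli's inequality gives $(1-3\beta\mu)^{2m}\ge1-6b/\kappa$. The claim follows with $C=\mu4^{-m}v_0^2/2$. ∎

For example, take $b=16$, $\kappa=1000$, $m=10^6$ and $\eta_0=b/(m\mu)$. Formula (3) gives $\rho_S<0.07$, whereas the gap in Theorem 2(ii) stays above $C\cdot0.904^k$. So the stated rate fails even if a constant prefactor is allowed.

More generally, let $R=0$, $\kappa\ge12b$, $m\ge4b\kappa$ and $\eta_0\in[b/(mL),b/(m\mu)]$. The two parts of Theorem 2 then show that the worst-case factor of mS2GD-PDSBB is $1-\Theta(b/\kappa)$. With its threshold fixed, the method can need $\Omega((n\kappa/b)\log(1/\delta))$ gradients as $\delta\to0$. In (21), the product $n\kappa$ is replaced by the sum $n+\kappa$.

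Theorem 1 also improves in order on the stated rate. With $c=b$, Option II replaces $1/b$ by $O(1/b^2)$. Since $c$ is free, it covers $b=1$, where $\rho_S>1$. For $b\le n/2$ we have $\alpha(b)b\ge1/2$, and so

$$\rho_S\ge\frac1b+\frac{2\kappa b}W\ge\sqrt{8\kappa/W}.$$

Corollary 1(ii) raises the exponent from $1/2$ to $2/3$. The tuned bound of Hannah et al. (2018, Corollary 2) also has exponent $1/2$. The larger exponent does not change the order of the total work: apart from the additive $\log Q$, (21) equals the complexity they obtain with a step size computed from $L$ and $\mu$.

The change of stopping index is needed for the term $1/c^2$. Take $f_i(w)=\mu w^2/2$, $R=0$, $\eta_0=c/(m\mu)$, $c\ge1$ and $m\ge4c$. The step size then stays constant, and an epoch multiplies the gap by $(1-c/m)^{2t_k}$. This is at least $1/2$ when $t_k\le m/(4c)$, an event of probability at least $1/(8c)$ under Option I. The factor of Option I is therefore at least $1/(16c)$.

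The results have limits. The constants in (15) are not optimized, and no numerical experiments are reported. The inner loop must still have length at least proportional to $\kappa$. Methods that are given $\mu$ and $L$ can do better in other respects: weighted averaging yields a smaller factor per epoch (Li, Wang & Giannakis 2020), and momentum replaces $\kappa$ by $\sqrt{n\kappa}$ when $\kappa>n$ (Allen-Zhu 2018).

## CONCLUSION

This paper introduced mS2GD-MSD, which computes its step size from a second difference of the objective, never reduces it, and rejects epochs that increase the objective. For every closed convex regularizer and every mini-batch size, the method converges linearly in expectation under the conditions of Theorem 1. Its factor is $O(1/c+\theta)$ with the original inner loop and $O(1/c^2+\theta)$ with late stopping. The first matches the order stated for mS2GD-PDSBB, which that method does not attain, and the second improves on it. Whether the rule can be adapted to short inner loops or to objectives without strong convexity remains open.
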